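# Termination of Constrained Probabilistic Generation of XML Documents

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuation-test generator samples a document from a probabilistic schema, discarding each choice after which the integrity constraints can no longer be met. It never outputs an invalid document, but it may run forever. Abiteboul, Amsterdamer, Deutch, Milo and Senellart asked which schemas guarantee termination, and whether any schema can be translated into one that does. For their maximum-likelihood generators, we show that the first question is undecidable and that the second has a negative answer. Our main result concerns generators whose probabilities are all *positive*. For these we characterize almost-sure termination exactly, for every context-free grammar expanded from left to right and every existential Presburger constraint on its rule counts. This covers all XML schemas with unary key, inclusion and domain constraints in document order, and the non-recursive ones in breadth-first order as well. In this setting it is coNEXP-complete to decide termination, either for given rational probabilities or for all positive ones. For rational probabilities, the termination probability is computable to any precision.

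## 1 Introduction

We consider the problem of determining whether a random generator of constrained documents ever stops. The generators are the *continuation-test generators* of Abiteboul et al. [2]. At each step, such a generator removes the transitions that cannot be continued to a valid document, renormalizes the probabilities of the others, and draws one of them. A valid completion thus always exists, but the generator need not find one.

This matters in several uses of such generators.

*Testing.* A generator of test documents has to return.

*Learning.* Without constraints, maximum-likelihood probabilities guarantee termination [2, 7]. With constraints, the termination probability of the optimal generator can be arbitrarily small [2, Theorem 5].

*Decoding.* Removing and renormalizing is also the standard way to impose a format on a language model [9, 20].

The discussion after Theorem 5 of [2] leaves two problems open: characterizing the schemas that guarantee termination, and translating a schema into a safe one. We next describe our answers.

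*Positive probabilities.* Suppose that every transition has positive probability, as is the case after smoothing. We allow any context-free grammar, expanded from left to right, and any existential Presburger constraint on how often the transitions are used. We prove the following.

- Almost-sure termination has an exact geometric characterization (Theorem 2).
- Deciding it for given rational probabilities is coNEXP-complete. So is deciding whether a schema guarantees it for all positive probabilities (Theorem 3).
- For rational probabilities, the termination probability can be computed to any precision (Theorem 4).

No irreducibility or non-criticality assumption is made.

*The criterion.* In the main case, an infinite run eventually becomes a random walk on count vectors. It can leave this regime only at points of a semilinear set. Critical recursion gives the steps of the walk infinite mean, so that after $k$ steps its coordinates live on scales $k^{1/2},k,k^2,k^4,\dots$ We weight each direction by the exponent of its scale. A polyhedral piece of the set is then recurrent exactly when it is compatible with the drift and its weighted codimension is at most 1 (Theorem 1). Pólya's threshold of two dimensions is the case where every weight is $1/2$.

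*Optimal generators.* The generators learned in [2] can give a transition probability zero, and this changes the answer. It is undecidable whether the optimal generators of a schema terminate for all corpora, or even for a given corpus (Theorem 5). Moreover, some schemas have no safe equivalent (Theorem 6). Both results hold in the exact model of [2], for documents of depth one.

*Scope.* The generators of [2] work breadth-first. Theorems 2–4 hold in that order for non-recursive schemas (Proposition 1). For recursive schemas we prove them only in document order.

*Outline.* Sections 2 and 3 define schemas and generators. Section 4 describes infinite runs, and Section 5 proves the recurrence criterion. Sections 6 and 7 treat positive and optimal generators, respectively. Section 8 discusses related work, and Section 9 concludes.

## 2 Preliminaries

We first define schemas and then add constraints. As in [2], generators produce document skeletons, without data values.

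### 2.1 Schemas and Traces

**Definition 1** A *schema* has a finite set $Q$ of states, an initial state $q_0$, and a finite set $R$ of transitions. Each transition has a *source* state and a finite word of *offspring* states.

This is a context-free grammar with its terminals omitted. An *XML schema* [2] gives each inner label a deterministic automaton that reads the labels of the children, followed by an end marker. We view an edge from $q$ to $q'$ as a transition with source $q$. Its offspring word is

- $q'$, if the edge reads a leaf label;
- $q_b\,q'$, if it reads an inner label whose automaton starts in $q_b$;
- empty, if it reads the end marker.

An XML schema is *non-recursive* if no label can occur below itself, and *flat* if all children of the root are leaves. It is *binary* if each state has at most two transitions.

A *partial tree* is a derivation tree from $q_0$ in which some nodes, the *holes*, are not yet expanded. Its *count vector* $x\in\mathbb N^R$ records how often each transition is used. The numbers of holes in the various states form the vector $e_{q_0}+\Delta x$. Here $e$ denotes unit vectors, and column $r$ of $\Delta$ is the offspring of $r$ minus its source.

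*Document order* always expands the leftmost hole. *Breadth-first order* generates the children of the XML nodes level by level, from left to right. The two agree on flat schemas, and we use document order unless we say otherwise. A *trace* is a finite sequence of expansions in the chosen order, and a *run* is a maximal sequence.

**Lemma 1** (Esparza [12]) *A partial tree with count vector $x$ has an extension with count vector $x+y$, where $y\in\mathbb N^R$, iff the following hold: $e_{q_0}+\Delta(x+y)\ge0$, and the source of each transition in the support of $y$ is reachable from the state of a hole using transitions in that support.*

This condition is expressible by an existential Presburger formula of polynomial size [23].

### 2.2 Counting Constraints

**Definition 2** A *constraint* is an existential Presburger formula $\Phi(x)$. A tree is *valid* if it has no holes and its count vector satisfies $\Phi$. A partial tree is *viable* if it extends to a valid tree.

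We assume that a valid tree exists. Viability depends only on the count vector, so we also speak of *viable vectors*. By Lemma 1, they are defined by an existential formula of polynomial size.

Whether a skeleton admits values satisfying unary key, inclusion and domain constraints is a constraint of this kind, of polynomial size [2, 10, 15]. In particular, keys on $\mathsf a$ and $\mathsf b$ together with $\mathsf a\subseteq\mathsf b$ and $\mathsf b\subseteq\mathsf a$ express $\#\mathsf a=\#\mathsf b$.

*Example 1* The flat binary schema $S_d$ allows the children words in $\big(\mathsf c\,(\mathsf a_1|\mathsf b_1)\cdots(\mathsf a_d|\mathsf b_d)\big)^*$. Its constraints are $\#\mathsf a_i=\#\mathsf b_i$ for all $i$.

A *system* with parameter $s$ defines a set
$$P(s)=\{x\in\mathbb N^m:\ Ax+A'w=a+A''s\text{ for some natural vector }w\},$$
where all coefficients are integers. An existential formula is a disjunction of exponentially many systems of polynomial size. The *cone* of the system is
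$$K=\{x\in\mathbb R^m_{\ge0}:\ Ax+A'w=0\text{ for some real }w\ge0\}.$$
It does not depend on $s$. If $b\in P(s)$, there are an integer $\mu\ge1$ and a computable bounded set $O$ with
$$b+(K\cap\mu\mathbb Z^m)\subseteq P(s)\subseteq K+O.\tag{1}$$
Indeed, $K\cap\mathbb Z^m$ is finitely generated, and a multiple of each generator has an integral witness $w$. The second inclusion comes from writing a polyhedron as a polytope plus a cone [21].

## 3 Generators

**Definition 3** A *continuation-test generator* assigns probabilities to the transitions of each state. At the next hole, it chooses among the *viable transitions*, those that yield a viable tree, in proportion to their probabilities. If only one is viable, that one is taken. The generator is *positive* if all its probabilities are positive. It *terminates* if its run is finite with probability 1.

For a binary schema, call a step *contested* if two transitions are viable. Given a corpus of valid documents, the *optimal generator* is the output of Algorithm 2 of [2]. It gives each transition its relative frequency among the contested steps of the corpus in that state. States with no contested step receive uniform probabilities.

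We study four problems.

- `TERM`: does a given positive generator with rational probabilities terminate?
- `SAFE`: do all positive generators of a given schema with constraints terminate?
- `OPT-TERM`: does the optimal generator of a given binary schema and corpus terminate?
- `OPT-SAFE`: do the optimal generators of a given binary schema terminate for all corpora?

*Example 2* In $S_d$, the only transition ever removed is the end marker. Every corpus gives $\mathsf a_i$ and $\mathsf b_i$ probability $1/2$, and gives the end marker positive probability. For $d\le2$ the differences $\#\mathsf a_i-\#\mathsf b_i$ form a recurrent walk, so all optimal generators terminate.

## 4 Infinite Runs

In this section and the next, the generator is positive. We show that an infinite run eventually follows a process that performs no tests.

For a nonempty $I\subseteq R$, let $Q_I$ be the set of its sources. Let $Z\subseteq Q_I$ consist of the states from which all of $Q_I$ is reachable using $I$. A *$Z$-hole* is a hole with state in $Z$. Lemma 1 gives the following principle.

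> **(P)** Let $x$ be the count vector of a partial tree with a $Z$-hole. If $x+y$ is viable for some $y\ge0$ with support exactly $I$, then $x$ is viable.

For $z\in Z$ we define two leftmost derivations starting from $z$.

- The *free process* uses the transitions of $I$, with renormalized probabilities.
- The *spine process* does the same, except when the leftmost hole is its only $Z$-hole. At such a *spine step*, it uses only the transitions of $I$ that have an offspring in $Z$. Its other steps are *free steps*.

Either process stops if it has no hole or no transition to use.

A *cycle* of the spine process runs from one spine step in state $z$ to just before the next. Holes to the right of the last $Z$-hole are never expanded, so cycles are independent and identically distributed. We call $(I,z)$ *cyclic* if a cycle is almost surely completed and each transition of $I$ occurs in it with positive probability.

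**Definition 4** Let $\xi$ be a trace with count vector $s$ whose next hole has state $z\in Z$. The pair $(\xi,I)$ is *sealed for* $F\subseteq Q$ if:

(a) for every $n$, some $y$ with support $I$ and all entries on $I$ at least $n$ makes $s+y$ viable;

(b) no vector $s+y+e_r$ is viable, where $y\ge0$ is supported in $I$ and $r\notin I$ has its source in $F$.

The pair is a *free trap* if it is sealed for $Q_I$, the tree of $\xi$ has a second $Z$-hole, and the free process runs forever with positive probability. It is a *spine trap* if $(I,z)$ is cyclic and the pair is sealed for the set of states that can be expanded at free steps.

By (a) and (P), every extension of $\xi$ by transitions of $I$ that keeps a $Z$-hole is viable. In a free trap, the generator therefore behaves exactly like the free process until that process stops.

In a spine trap, every move of the spine process is viable, and at free steps nothing else is. At a spine step, a viable transition that the spine process may not use is called an *exit*. The generator behaves exactly like the spine process until it meets a step with an exit.

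Let $\mathrm{Stay}(\xi,I)$ be the event that the run extends $\xi$ and then follows the corresponding process forever, without meeting an exit.

**Lemma 2** *Almost every infinite run belongs to $\mathrm{Stay}(\xi,I)$ for some trap $(\xi,I)$.*

*Proof* Let $I$ be the set of transitions that the run uses infinitely often. By König's lemma, the expanded nodes contain an infinite path. Once a node of this path is expanded, all later steps take place below it. Hence all sufficiently late nodes of the path have states in $Z$, and eventually there is always a $Z$-hole.

Each viable transition is chosen with probability bounded away from zero. Apply the conditional Borel–Cantelli lemma to each of the finitely many possible sets $I$. Almost surely there is then a time $\tau$ after which only transitions of $I$ are viable, and each viable transition leaves a $Z$-hole. Conversely, after $\tau$ each transition of $I$ that applies and leaves a $Z$-hole is viable, by (P) applied to a much later prefix of the run.

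Let $z$ occur infinitely often on the path. Let $\xi$ range over the prefixes after $\tau$ whose next hole is a path node with state $z$. All of them satisfy (a).

Suppose that each state of a set $F$ is expanded infinitely often while some other hole is a $Z$-hole. We claim that (b) holds for $F$ when $\xi$ is late enough. For each $q\in F$, choose one such step after $\tau$, and let $x_q$ be the count vector before it. Take $\xi$ so late that every $s-x_q$ has support exactly $I$. If some $s+y+e_r$ as in (b) were viable, with $q$ the source of $r$, then $x_q+e_r$ would be viable by (P). This contradicts the choice of $\tau$.

There are now two cases. If some hole to the right of the path is a $Z$-hole, it is never expanded. The claim applies with $F=Q_I$, and the run follows the free process after a late $\xi$. If this process runs forever with probability zero, such runs form a null set.

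Otherwise the viable transitions after $\xi$ are exactly those of the spine process, and the run consists of infinitely many cycles. On this event, the law of the generator agrees with that of the spine process. The event is therefore null unless $(I,z)$ is cyclic. If it is cyclic, each state that can be expanded at a free step is almost surely so expanded infinitely often. By the claim, a late $\xi$ gives a spine trap.

There are countably many pairs $(\xi,I)$, so all the null sets can be discarded together. □

## 5 A Recurrence Criterion

Fix a cyclic pair $(I,z)$. We determine which sets defined by systems are visited infinitely often by the counts of the spine process. The letters $c,C$ denote positive constants that may change from line to line.

### 5.1 Coordinates and Degrees

Make two copies of each state and transition, one for spine steps and one for free steps. In a spine transition, the last offspring in $Z$ becomes a spine state, those to its left become free states, and those to its right are deleted. All offspring of a free transition are free.

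Keep only the copies that can occur in a cycle. Let $J$ be the resulting set of transitions, $p_r$ their probabilities, and $\Delta_J$ their matrix. Put
$$E=\{x\in\mathbb R^J:\Delta_Jx=0\},\qquad\Lambda=E\cap\mathbb Z^J.$$

The count vector $X_k$ of the first $k$ cycles is a random walk on $\Lambda$. Its steps generate $\Lambda$ as a group. Indeed, some sum of steps is positive on $J$, and by Lemma 1 every positive vector of $\Lambda$ is a sum of steps.

Define the linear functionals
$$N_q(x)=\sum_{r\text{ with source }q}x_r,\qquad W_r(x)=x_r-p_rN_{\mathrm{source}(r)}(x).$$
Let $t$ be $N_z$ for the spine copy of $z$, so that $t(X_k)=k$.

Split the states into strongly connected components. The spine states form one component, which precedes all the others. For a component $\Gamma$, let $M_\Gamma$ be its matrix of mean offspring numbers. The equations of $E$ read
$$N_\Gamma=\iota_\Gamma+N_\Gamma M_\Gamma+L_\Gamma(W_\Gamma).\tag{2}$$
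Here $\iota_\Gamma$ counts the offspring in $\Gamma$ produced by earlier components. The term $L_\Gamma(W_\Gamma)$ is the sum, over the transitions $r$ of $\Gamma$, of $W_r$ times the offspring vector of $r$ in $\Gamma$. The vector $W_\Gamma$ lies in the space $\mathcal W_\Gamma$ of vectors that sum to zero over each source.

Trees grown from free states are almost surely finite, so a free component has spectral radius at most 1. It is *critical* if the radius is 1. In that case, let $u>0$ be a right Perron eigenvector, and put
$$A_\Gamma=\sum_{q\in\Gamma}N_q,\qquad Y_\Gamma=L_\Gamma(W_\Gamma)\cdot u.$$
The functional $Y_\Gamma$ is nonzero on $\mathcal W_\Gamma$. Otherwise every transition would preserve the total $u$-weight of the holes in $\Gamma$, and no tree could be completed.

Set $\varepsilon(\Gamma)=1$ for the spine component. For a free component, let $\varepsilon^-(\Gamma)$ be the largest value of $\varepsilon$ on the other components with offspring in $\Gamma$. Set $\varepsilon(\Gamma)=2\varepsilon^-(\Gamma)$ if $\Gamma$ is critical, and $\varepsilon(\Gamma)=\varepsilon^-(\Gamma)$ otherwise.

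**Definition 5** The *coordinates* on $E$, with their *degrees*, are:

- $t$, of degree 1;
- $A_\Gamma$ for each critical $\Gamma$, of degree $\varepsilon(\Gamma)$;
- the $W_r$ of each component $\Gamma$, of degree $\varepsilon(\Gamma)/2$, omitting one per source. For critical $\Gamma$ we omit one more, so that the rest, together with $Y_\Gamma$, are coordinates on $\mathcal W_\Gamma$.

To see that these form a coordinate system, solve (2) in topological order.

- For the spine, every $W_\Gamma\in\mathcal W_\Gamma$ admits a line of solutions, and $t$ selects one.
- For a noncritical free component, $\mathrm{Id}-M_\Gamma$ is invertible.
- For a critical component, (2) is solvable iff $Y_\Gamma=-\iota_\Gamma\cdot u$, and then $A_\Gamma$ selects the solution.

All degrees lie in $\{1/2,1,2,4,\dots\}$. We write $x_\alpha$ for the block of coordinates of degree $\alpha$, and $B_k$ for the map that multiplies each $x_\alpha$ by $k^\alpha$. Let $\sigma$ be the sum of the degrees of all coordinates.

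The *degree* of a nonzero functional on $E$ is the largest degree of a coordinate occurring in it. Its *leading part* consists of the terms of that degree. It is *homogeneous* if it equals its leading part.

### 5.2 Estimates for the Walk

**Lemma 3** *The vector $B_k^{-1}X_k$ converges in distribution. In the limit, the coordinates other than $t$ have a joint density, which is continuous and positive wherever all $A_\Gamma>0$.*

*Proof* Give each state $q$ an independent i.i.d. list of transitions, to be used in order. Expand the $k$ cycles one component at a time. This does not change the law of $X_k$. Let $\Xi_q(j)$ be the centered count vector of the first $j$ entries for $q$. By Donsker's theorem, the $\Xi_q$ rescale to independent Brownian motions, each nondegenerate on its sum-zero space.

We use induction over the components. We also maintain that each $N_q/k^{\varepsilon(\Gamma)}$, for $q\in\Gamma$, is asymptotically a nonzero nonnegative combination of the rescaled coordinates $t$ and $A$.

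For the spine, $N_q/k$ tends to a positive constant. So $W_\Gamma/\sqrt k$ has a nondegenerate Gaussian limit.

For a free component, condition on the earlier ones and put $n=k^{\varepsilon^-(\Gamma)}$. Since $x_r=p_rN_q+W_r$, the vector $\iota_\Gamma/n$ has a nonzero nonnegative limit. This limit is a linear function of the earlier rescaled coordinates $t$ and $A$.

If $\Gamma$ is not critical, the law of large numbers gives
$$N_\Gamma=\iota_\Gamma(\mathrm{Id}-M_\Gamma)^{-1}+o_P(n).$$
All entries are of order $n$, so $W_\Gamma/\sqrt n$ has a nondegenerate Gaussian conditional limit.

If $\Gamma$ is critical, then after $j$ expansions in $\Gamma$ its hole vector is
$$m=\iota_\Gamma+N_\Gamma(M_\Gamma-\mathrm{Id})+L_\Gamma(W_\Gamma)\ge0,$$
and $m\cdot u=\iota_\Gamma\cdot u+Y_\Gamma$. Thus $m=O(|\iota_\Gamma|+|W_\Gamma|)$. The eigenvalue 1 is simple, so
$$N_\Gamma=j\nu+O(|\iota_\Gamma|+|W_\Gamma|),$$
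where $\nu>0$ is the left eigenvector with sum 1. For $j=O(n^2)$ the error is uniformly $O_P(n)$. Hence $W_\Gamma/n$ is uniformly close to $(\Xi_q(\nu_qj)/n)_q$, which converges on the time scale $n^2$ to a nondegenerate Brownian motion in $\mathcal W_\Gamma$.

The component is exhausted when $Y_\Gamma$ first reaches $-\iota_\Gamma\cdot u$. So $A_\Gamma/n^2$ converges to a Brownian hitting time, which has a positive continuous density on $(0,\infty)$. Write the limiting motion as $Y_\Gamma$ times a fixed vector, plus an independent motion in $\ker Y_\Gamma$. Given the hitting time, the retained coordinates of $W_\Gamma/n$ are then nondegenerate Gaussian. Also $N_\Gamma\sim A_\Gamma\nu$, as the induction requires.

Each conditional density depends continuously on the earlier coordinates. Their product is the required density. □

**Lemma 4** *The following estimates hold.*

*(i) For a coordinate $g$ of degree $\alpha$,*
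$$\Pr\Big(\max_{j\le k}|g(X_j)|\ge a\Big)\le Cka^{-1/\alpha}.$$

*(ii) Let $g_1,\dots,g_l$ have degrees $\alpha_1,\dots,\alpha_l$, and let their leading parts together with $t$ be linearly independent. For all real $v_i$ and all $h_i\ge1$,*
$$\Pr\big(|g_i(X_k)-v_i|\le h_i\text{ for all }i\big)\le C\prod_ih_ik^{-\alpha_i}.$$

*(iii) Let $U$ be a compact subset of $\{t>0,\text{ all }A_\Gamma>0\}$. For large $n$, every $x\in\Lambda\cap B_nU$ satisfies $\Pr(X_{t(x)}=x)\ge cn^{1-\sigma}$.*

*Proof* Let $\varphi(\theta)$ be the characteristic function of $X_1$ in the coordinates other than $t$. Put $\rho(\theta)=\max_i|\theta_i|^{1/\deg i}$, so that $\rho(B_k\theta)=k\rho(\theta)$. We first show that, near zero,
$$|\varphi(\theta)|\le1-c\rho(\theta),\qquad|1-\varphi(\theta)|\le C\rho(\theta).\tag{3}$$

By Lemma 3, $\varphi(B_k^{-1}\theta)^k$ converges locally uniformly to a function $\psi$ with $|\psi|<1$ away from zero. For $k=\lceil1/\rho(\theta)\rceil$ we have $1\le\rho(B_k\theta)\le2$. Thus $|\varphi(\theta)|^k\le1-c$, which gives the first bound.

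Next fix $\eta>0$ with $|\psi-1|\le1/4$ on $\{\rho\le\eta\}$. Taking continuous logarithms, $k|\log\varphi(B_k^{-1}\,\cdot)|\le1$ on this set for large $k$. The choice $k=\lfloor\eta/\rho(\theta)\rfloor$ gives the second bound.

For (i), the case $g=t$ is trivial. Otherwise (3) gives $|1-\mathbb Ee^{i\omega g(X_j)}|\le Cj|\omega|^{1/\alpha}$. The truncation inequality for characteristic functions yields $\Pr(|g(X_j)|\ge a)\le Cja^{-1/\alpha}$. Etemadi's inequality extends this to the maximum.

For (ii), Esseen's concentration inequality [13] bounds the probability by
$$C\prod_ih_i\int_{|\omega_i|\le\eta}\Big|\varphi\Big(\sum_i\omega_ig_i\Big)\Big|^k\,d\omega,$$
where terms in $t$ are dropped and $\eta$ is any fixed small number. Put $\lambda=\max_i|\omega_i|^{1/\alpha_i}$. As $\lambda\to0$, the vector $B_{1/\lambda}\sum_i\omega_ig_i$ differs by $o(1)$ from a combination of the leading parts whose largest coefficient has modulus 1. Hence $\rho(\sum_i\omega_ig_i)\ge c\lambda$. By (3), the integral is at most $C\prod_ik^{-\alpha_i}$.

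For (iii), every step has $t=1$, so the differences of steps generate $\Lambda\cap\ker t$. Hence $|\varphi|<1$ off the dual lattice. Apply Fourier inversion and rescale by $B_k$. Near zero, (3) dominates the integrand by $e^{-c\rho}$, and the remaining contribution is exponentially small. Therefore, uniformly over $x\in\Lambda$ with $t(x)=k$,
$$k^{\sigma-1}\Pr(X_k=x)=c\,f(B_k^{-1}x)+o(1),$$
where $f$ is the density of Lemma 3. Its positivity gives (iii). □

### 5.3 Thick Cones

**Definition 6** For a polyhedral cone $K\subseteq E\cap\mathbb R^J_{\ge0}$, let
$$K_\alpha=\{x_\alpha:\ x\in K,\ x_\beta=0\text{ for all }\beta<\alpha\}.$$
The cone $K$ is *thick* if $t$ does not vanish identically on $K_1$ and
$$\sum_\alpha\alpha\cdot\operatorname{codim}K_\alpha\le1,$$
where each codimension is taken in the block of degree $\alpha$. Otherwise $K$ is *thin*.

**Theorem 1** *Let $h\in\mathbb Z^J$, and let $P\subseteq h+\Lambda$ be a nonempty set defined by a system with cone $K$. If $K$ is thick, then almost surely $h+X_k\in P$ for infinitely many $k$. If $K$ is thin, then*
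$$\Pr(h+X_k\in P\text{ for some }k\ge n)\le Cn^{-1/8}.$$

*Proof* Suppose first that $K$ is thin. It suffices to bound the probability of a visit with $n\le k\le2n$, and then to sum over dyadic intervals.

Let $g$ be homogeneous of degree $\alpha$ and vanish on $K_\alpha$. By Farkas' lemma, $|g(x)|\le C\sum_{\beta<\alpha}|x_\beta|$ on $K$. By (1), the same holds on $P-h$ up to an additive constant.

By Lemma 4(i), except with probability $Cn^{-1/2}$, every coordinate of degree $\beta$ stays below $n^{3\beta/2}$ in absolute value until time $2n$. Since $\beta<\alpha$ implies $\beta\le\alpha/2$, a visit then forces
$$|g(X_k)|\le Cn^{3\alpha/4}.\tag{4}$$
If $t$ vanishes on $K_1$, take $g=t$. Then (4) is impossible for large $n$.

Otherwise let $g_1,\dots,g_l$ consist of bases of the annihilators of the cones $K_\alpha$ in their blocks. Together with $t$ they are independent. Their total degree $\delta$ exceeds 1, so $\delta\ge3/2$.

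Put $m=\lceil n^{3/4}\rceil$. Suppose that all the $g_i$ satisfy (4) at some first time in $[n,2n]$. By Lemma 4(i), for a large constant $C'$, the walk then stays in the box $\{|g_i|\le C'm^{\alpha_i}\text{ for all }i\}$ for $m$ more steps with probability at least $1/2$. By Lemma 4(ii), its expected time in this box during $[n,3n]$ is at most $Cn(m/n)^\delta$. So such a first time exists with probability at most $C(m/n)^{\delta-1}\le Cn^{-1/8}$.

Suppose now that $K$ is thick. Choose $y\in E$ with each $y_\alpha$ in the relative interior of $K_\alpha$. Then $t(y)>0$. Also $A_\Gamma(y)>0$, because $A_\Gamma\ge0$ on $K$ and $K_\alpha$ has full dimension for $\alpha\ge2$.

Write $K=\{x\in E:f_j(x)\ge0\text{ for all }j\}$, where the $f_j$ are integral on $\Lambda$ and nonzero on $E$. If $f_j$ has degree $\alpha$, its leading part is nonnegative on $K_\alpha$. It is therefore either positive at $y$ or zero on all of $K_\alpha$. In the second case call $f_j$ *tight*.

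We claim that there is a list $\pi$ of tight functionals with the following two properties.

- Their leading parts are independent and have total degree $\delta\le1$.
- On $\ker\pi$, each $f_j$ is zero or agrees with a functional whose leading part is positive at $y$.

If there is no tight functional, take the empty list. If $K_1$ has full dimension, the tight functionals have degree $1/2$. They are thus homogeneous and span a space of dimension at most 2. Take a basis among them.

In the remaining case, $K_1$ has codimension 1 and every other $K_\alpha$ has full dimension. Up to positive factors, the tight functionals have the form $\pm g+a_j$. Here $g$ annihilates $K_1$, and $a_j$ involves only degree $1/2$.

Perturb $y_{1/2}$ within the interior of $K_{1/2}$ so that distinct $a_j$ have distinct values at $y$. Choose the sign of $g$ so that the form $g+a_j$ occurs, and let $\pi$ be the functional $g+a_i$ of this form with least $a_i(y)$. On $\ker\pi$, the functional $g+a_j$ equals $a_j-a_i$, which is zero or positive at $y$. The functional $-g+a_j$ equals $a_i+a_j$. This sum is nonnegative on $K$, hence on $K_{1/2}$, so it too is zero or positive at $y$. The claim follows.

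Let $U$ be a small compact neighborhood of $y$. By the claim, $\ker\pi\cap B_nU\subseteq K$ for large $n$.

This set contains at least $cn^{\sigma-\delta}$ points of $\mu\Lambda$, with $\mu$ as in (1). To see this, complete the leading parts of $\pi$ to a homogeneous coordinate system. The added coordinates parametrize $\ker\pi$, in which $\mu\Lambda$ has a sublattice of full rank. Let them range over a box around $B_ny$ with sides $cn^\alpha$. On $\ker\pi$, each leading part of $\pi$ is zero or equals a functional of lower degree. After rescaling it tends to zero, which is its value at $y$. So these points lie in $B_nU$.

Take $b\in P$ and put $T=b-h+(K\cap\ker\pi\cap\mu\Lambda)$. By (1), $T\subseteq P-h$. By Lemma 4(iii), applied to a slightly larger $U$,
$$\sum_{cn\le k\le Cn}\Pr(X_k\in T)\ge c'n^{1-\delta}$$
for some $c'>0$.

Let $V_n$ count the visits to $T$ up to time $n$, and let $H_n=\sum_{k\le n}k^{-\delta}$. Then $\mathbb EV_n\ge cH_n\to\infty$. Since $\pi$ is constant on $T$, Lemma 4(ii) gives, for $j<k$,
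$$\Pr(X_j\in T,\ X_k\in T)\le C\Pr(X_j\in T)(k-j)^{-\delta}.$$
Thus $\mathbb EV_n^2\le C(\mathbb EV_n)^2$. By the Paley–Zygmund inequality, there are infinitely many visits with positive probability. By the Hewitt–Savage law, this probability is 1. □

*Example 3* In $S_d$ with uniform probabilities, the end marker is viable along a cone whose $K_{1/2}$ has codimension $d$. This cone is thick iff $d\le2$.

Now let the root have any number of children labeled $\mathsf e$. With probability $1/2$, a node $\mathsf e$ has two children $\mathsf e$. Otherwise it has one leaf, uniform among $\mathsf a_1,\mathsf b_1,\dots,\mathsf a_d,\mathsf b_d$. Keep the constraints $\#\mathsf a_i=\#\mathsf b_i$. The recursion is critical, and now $K_1$ has codimension $d$. The generator terminates for $d=1$, but not for $d=2$.

## 6 The Case of Positive Probabilities

We first combine the last two sections into a characterization, and then derive its algorithmic consequences.

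### 6.1 A Characterization

Consider a spine trap with count vector $s$. Let $q$ be a spine state, and let $r$ be a transition from $q$ that is not allowed at spine steps. Write $\bar x\in\mathbb N^R$ for $x\in\mathbb N^J$ with the copies merged. The counts at which $r$ is an exit are described by
$$\{x\in\mathbb N^J:\ \Delta_Jx=e_q-e_z,\ \ s+\bar x+e_r\text{ is viable}\}.$$
Write this set as a union of systems with parameter $s$, and call them *exit systems*.

The counts at successive spine steps in state $q$ are an initial vector $h$ plus the walk of $(I,q)$. This pair is cyclic, with the same $J$ and $\Lambda$. Thickness of an exit system refers to its cone and to this walk.

**Theorem 2** *A positive generator in document order fails to terminate iff it has a free trap, or a spine trap for which all thick exit systems are empty.*

*Proof* If the generator fails to terminate, some event $\mathrm{Stay}(\xi,I)$ has positive probability by Lemma 2. If this is a spine trap, no thick exit system is nonempty. Otherwise an exit would be met almost surely, by Theorem 1.

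Conversely, the trace of a trap is viable, so it has positive probability. For a free trap, this suffices. For a spine trap as in the statement, Theorem 1 shows that the spine process almost surely meets only finitely many exits. So there is a finite history after which, with positive probability, it meets none. The generator follows this history with positive probability, and then agrees with the spine process. □

### 6.2 Complexity

For lower bounds, we need to express general constraints by keys and inclusions.

**Lemma 5** *From a flat binary schema with constraint $\Phi$, one can construct in polynomial time a flat binary schema with only key and inclusion constraints, whose generators have two stages. The first stage has the choices and test results of the given schema. The second terminates if its probabilities are positive. It terminates for all probabilities if $\Phi$ is quantifier-free with unary coefficients.*

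*Proof* Write $\Phi(x)=\exists y\,\chi(x,y)$, where $\chi$ is built with $\wedge$ and $\vee$ from atoms $\ell_i(x,y)\ge0$, each occurrence having its own index. Auxiliary variables make all coefficients unary.

For each $i$, introduce leaf labels $\mathsf p_i,\mathsf n_i$, with keys and inclusions expressing $\#\mathsf p_i=\#\mathsf n_i$. All choices below read fresh unconstrained labels.

The first stage simulates the given automaton. The second begins with one loop for each variable in $y$. Deterministic chains emit $\mathsf p_i$ and $\mathsf n_i$ according to the coefficients, so that afterwards $\#\mathsf p_i-\#\mathsf n_i=\ell_i(x,y)$. A checker for $\chi$ follows.

- For atom $i$, it is the loop $\mathsf n_i^*$.
- For a conjunction, it is the concatenation of the two checkers.
- For a disjunction, it chooses one side and runs its checker. It then runs $\mathsf p_i^*\,|\,\mathsf n_i^*$ for each atom $i$ of the other side.

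The second stage can be completed validly iff $\Phi(x)$ holds, so the tests of the first stage are unchanged.

The only cycles in the second stage are disjoint simple loops. If a run stays in one forever, then leaving it is viable infinitely often. With positive probabilities, such runs form a null set. If there are no variables $y$, each index $i$ is affected by just one loop on any path, so every loop has a bounded number of viable iterations. □

**Theorem 3** *In document order, `TERM` and `SAFE` are coNEXP-complete. Hardness holds for flat binary XML schemas with only key and inclusion constraints.*

*Proof* For the upper bound, we verify the condition of Theorem 2 in nondeterministic exponential time. Guess $I$, $z$ and the kind of trap. For a spine trap, also guess the critical components, the omitted coordinates, and the set of thick exit systems.

We first check these guesses against the probabilities. The probabilities that a derivation finishes, or stops for lack of a transition, are least nonnegative solutions of polynomial equations [14]. Criticality asserts a positive eigenvector with eigenvalue 1. Thickness asserts a vector of $K_1$ with $t>0$, and enough independent vectors in each $K_\alpha$.

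Each condition is therefore a first-order formula over the reals, of polynomial size and bounded alternation. There are exponentially many such conditions, and their only free variables are the $|R|$ probabilities. Each can be made quantifier-free in exponential time. Satisfiability of a formula with $m$ polynomials of degree $d$ in $v$ variables takes time $(md)^{O(v)}$ times a polynomial in the input length [3]. So in exponential time we can check the guesses for the given probabilities, or decide whether some positive probabilities realize them.

It remains to find the count vector $s$ of the trace. The conditions on $s$ do not involve probabilities.

- It must be the count vector of a trace with next state $z$, with a second $Z$-hole in the case of a free trap. To express this, apply Lemma 1 to the grammar that guesses the path to the next hole, completes the nodes to its left, and leaves those to its right unexpanded.
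- For (a), write the set of $y$ supported in $I$ with $s+y$ viable as a union of systems. By (1), condition (a) says that one of those whose cone contains a vector positive on $I$ is nonempty.
- Condition (b) and the condition on exits say that certain systems are empty.

Thus $s$ must satisfy a Boolean combination of exponentially many systems of polynomial size.

The set defined by such a system is a union of exponentially many linear sets with linearly independent periods and entries of polynomial bit length [8]. Each of these is described by inequalities and congruences of polynomial size. Given a solution $s$, fix the truth values of the inequalities and the residues in the congruences. This gives an integer program of exponential size, so there is a solution of exponential bit length [21].

Guess this solution and test each system on it. Integer feasibility in $v$ variables takes time $v^{O(v)}$ times a polynomial in the input length [19]. The total time is exponential.

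For hardness, deciding Presburger sentences $\forall x\,\exists y\,\chi(x,y)$ is coNEXP-complete [16, 18]. Take a flat binary schema that first generates the entries of $x$ by successive loops. It then repeatedly chooses whether to stop, and otherwise emits $\mathsf a$ or $\mathsf b$. Its constraint is
$$\exists y\,\chi(x,y)\ \vee\ \#\mathsf a\ge2\,\#\mathsf b.$$

If the sentence is true, no transition is ever removed, and every positive generator terminates. If it fails at $x$, the uniform generator produces $x$ with positive probability. By the law of large numbers, it then has positive probability of emitting an infinite word in which every nonempty prefix has $\#\mathsf a<2\,\#\mathsf b$. Lemma 5 completes the reduction to both problems. □

### 6.3 The Termination Probability

**Theorem 4** *For a positive generator with rational probabilities, in document order, the termination probability can be computed to any given precision.*

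*Proof* Enumerating finite runs approximates it from below. By Lemma 2, its complement is the probability of the union of the events $\mathrm{Stay}(\xi,I)$, and traps can be enumerated.

Each of these events is a decreasing intersection of events decided by finite prefixes. If its probability is computable, it can therefore be approximated effectively in measure by such events. The probabilities of finite unions are then computable, and they approximate the complement from below. So it suffices to compute the probability of each $\mathrm{Stay}(\xi,I)$.

For a free trap, it is an algebraic number obtained from the polynomial equations above. For a spine trap with a nonempty thick exit system, it is zero. For any other spine trap, condition on finite histories that have visited every spine state. Theorem 1 then bounds the error made by ignoring late exits. Its constant is computable from $h$, the exit systems and the constants in (3). It remains to find the latter.

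Let $\Psi(w)=\mathbb E\prod_rw_r^{(X_1)_r}$ for $|w_r|=1$. It is a component of the solution of the generating-function equations of a cycle. This solution is unique in the closed unit polydisc. Indeed, for any solution there, multiply the values at the holes by the $w_r$ of the transitions already used. This is a bounded martingale, and the cycle is almost surely finite. Hence $\Psi$ is effectively semialgebraic. It is also Hölder continuous, because Lemma 4(i) gives $X_1$ a finite moment of some positive order.

We have $\varphi(\theta)=\Psi((e^{i\ell_r(\theta)})_r)$ for rational linear forms $\ell_r$. Given an integer $m$ and rationals $c,C,\eta>0$, consider the following statement:

> The inequalities (3) hold with $\Psi(w)$ in place of $\varphi(\theta)$ whenever $\rho(\theta)\le\eta$ and each $w_r$ is a unit complex number within $|\ell_r(\theta)|^m$ of $\sum_{j<m}(i\ell_r(\theta))^j/j!$.

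This is a sentence of the decidable theory of the reals, and it implies (3). For large $m$, Hölder continuity gives $\Psi(w)-\varphi(\theta)=o(\rho(\theta))$, so the sentence is true for suitable constants. Exhaustive search finds them. □

**Proposition 1** *Theorems 2–4 hold for non-recursive XML schemas in breadth-first order. In this case, traps range over breadth-first traces and over sets $I$ of transitions of one automaton that do not read the end marker.*

*Proof* The depth is bounded, so an infinite run eventually generates children of a single node only. In each offspring word, list the sibling state before the child state. The remainder of the run is then a leftmost derivation using such a set $I$. Conversely, every leftmost derivation using such a set is a breadth-first continuation. So the arguments of Sections 4 and 5 apply.

Only the formula for the count vectors of traces changes. Guess the level of the next hole. Annotate each state with its level and its position relative to the path to that hole. The annotation determines whether a node is expanded. There are polynomially many annotations, so Lemma 1 again gives a formula of polynomial size. □

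## 7 The Case of Optimal Generators

We now return to the generators learned in [2]. All schemas in this section are flat, so the order of generation is irrelevant.

### 7.1 Undecidability

A positive generator may decline an exit. An optimal one can be forced to take it, and this allows zero tests.

**Theorem 5** *`OPT-SAFE` and `OPT-TERM` are undecidable, even for flat binary XML schemas with only key and inclusion constraints.*

*Proof* Take a two-counter machine whose initial location is not halting. Encode a configuration by the counter values and an indicator vector for the location. An instruction adds a vector that moves the indicator between two distinct locations and possibly changes a counter. Each zero branch passes through a location of its own.

Call a vector *legal* if its entries are nonnegative and, at each zero-branch location, the tested counter is zero. The machine halts iff some instruction sequence leads from the initial vector to the halting location through legal vectors only. Note that for any reachable vector $v$ and instruction $w$, one of $v,v+w,v+2w$ is illegal.

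The schema first chooses two bits, in two successive states. The *mode* is *idle* if both are 1, and *simulating* otherwise. The schema then enters the state Check below.

| State | Choice | Continuation |
|---|---|---|
| Check | object | Verdict |
| Check | pass | Run if simulating, finish if idle |
| Run | go | choose an instruction by binary choices, then Check |
| Run | stop | Verdict |
| Verdict | claim | finish if simulating, Check if idle |
| Verdict | end | finish |

A continuation that depends on the mode is implemented by an extra binary state, whose wrong branch the constraint forbids. In simulating mode, the constraint imposes two further conditions:

- *object* occurs only if the final vector is illegal;
- *claim* occurs only if the final vector is legal and halting.

This constraint is quantifier-free. By Lemma 5, it suffices to analyze this schema.

Simulating mode terminates for every corpus. A simulating document contains a contested *stop* or a contested *object*. If the corpus has such a document, one of these transitions has positive probability. The first is always viable at Run. The second is viable at least once whenever an instruction is chosen twice in a row. Either way the loop is left almost surely. If the corpus has no simulating document, then either it is empty and the generator is positive, or simulating mode has probability zero.

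In idle mode, all steps at Check and Verdict are contested. So this mode fails to terminate iff *object* and *claim* both have probability 1.

Suppose that they do. Then the corpus has no contested *pass* or *end*, and hence no idle document. It does contain a *claim*, in a simulating document. That document passes at every visit to Check, and none of these steps is contested. All its vectors are therefore legal, and the machine halts.

Conversely, suppose that the machine halts. Take one document with bits $10$ that follows the halting computation and claims. Take another with bits $01$ that repeats an instruction until it can object, and then objects. For this corpus, *object* and *claim* have probability 1, and idle mode has probability $1/4$. Thus the schema is a positive instance of `OPT-SAFE` iff the machine does not halt.

For `OPT-TERM`, remove idle mode. Let *claim* lead to the $\mathsf a,\mathsf b$ loop from the proof of Theorem 3, with constraint $\#\mathsf a\ge2\,\#\mathsf b$. The corpus has one document that stops at once. For each instruction, it also has one that repeats the instruction and objects at the first opportunity.

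Then *object* has probability 1, while *go*, *stop* and all instructions have positive probability. Verdict and the final loop receive uniform probabilities. The generator fails to terminate iff it can reach that loop, which happens iff the machine halts. □

### 7.2 No Translation to Safe Schemas

**Theorem 6** *Let $S$ be an XML schema with constraints that has the same valid skeletons as $S_3$. No positive generator of $S$ terminates. If $S$ is binary, there is a corpus whose optimal generator does not terminate.*

*Proof* Every sequence of blocks $\mathsf c(\mathsf a_1|\mathsf b_1)(\mathsf a_2|\mathsf b_2)(\mathsf a_3|\mathsf b_3)$ extends to a valid children word. So all eight blocks are always viable, whereas the end marker is viable only when the three differences $\#\mathsf a_i-\#\mathsf b_i$ vanish.

Suppress the end marker in a positive generator. The states at block boundaries then form a finite Markov chain. Between returns to a recurrent state, the differences change by i.i.d. vectors. These vectors span $\mathbb R^3$, since any block can be repeated arbitrarily often and then followed by a return path of bounded length.

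A genuinely three-dimensional random walk is transient [22]. So the differences almost surely vanish only finitely often. As in Theorem 2, the generator runs forever with positive probability.

If $S$ is binary, take a corpus that uses, at a contested step, every transition that can be so used. Its optimal generator is positive. □

## 8 Related Work

Continuation-test generators, their learning algorithm and the first example of non-termination are due to Abiteboul et al. [2]. They suggest bounding the document size as a practical remedy. The reduction of XML constraints to counting is from [10, 15]. Without constraints, termination of probabilistic grammars is classical and decidable in polynomial time [14], and maximum-likelihood estimates always terminate [7].

In verification terms, we decide whether the Markov chain of a generator is *decisive* [1] with respect to its complete trees. Brázdil et al. [6] decide whether some counter of a probabilistic multi-counter automaton almost surely reaches zero, and note that simultaneous zeros lead to undecidability. Bonnet et al. [5] show that semilinear targets make qualitative reachability undecidable for probabilistic basic parallel processes. Our model has a stack and arbitrarily many counts. It remains decidable because viability is monotone in the sense of (P), and because a positive generator may decline any exit of a trap.

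For language models, Welleck et al. [24] show that truncated decoding can destroy termination. Park et al. [20] study the bias caused by local masking, and Dang et al. [9] enforce regular constraints within a token budget. These works do not give a decision procedure for termination.

Theorem 1 belongs to the tradition of Pólya's theorem and Wiener's test [22]; see [4] for thin recurrent sets of stable walks. Its proof uses known techniques. The occupation argument for transience goes back to Dvoretzky and Erdős [11], and Lemma 4(iii) is a local limit theorem of the kind proved by Griffin [17]. The small-witness argument in Theorem 3 follows the approach of [8, 18]. To our knowledge, the reduction to traps and the weighted-codimension criterion for grammar counts are new.

## 9 Conclusions

We have characterized termination of positive continuation-test generators under counting constraints, in document order and, for non-recursive schemas, in breadth-first order. In these cases both termination and schema safety are coNEXP-complete. For unsmoothed optimal generators both are undecidable, and a safe equivalent schema need not exist. Smoothing the learned probabilities thus turns an undecidable property into a decidable one.

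The breadth-first case for recursive schemas with positive probabilities remains open. There, several branches can grow at once and wait for one another. It would also be useful to bound the complexity of the approximation in Theorem 4, and to decide whether the expected document size is finite.
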